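# Series density and quantile estimation when the fitted tails are wrong

Claude

*Autonomous unpublished manuscript*

**Abstract** The series estimator of Marsh (2019) corrects a fitted parametric density by the exponential of a polynomial, of degree $m$, in the fitted distribution function. This paper asks how far wrong tails in the parametric model damage the estimates in the body of the distribution. The densities are assumed smooth with regular tails, and $m$ grows no faster than a stated power of the sample size $n$. The mismatch is shown to produce an oscillation throughout the support, whose asymptotic amplitude is found exactly. Let $\tau$ be the true probability of the two tails to which the model assigns probability $m^{-2}$ each. Provided the smaller of two relative tail indices differs from one, the series quantiles are root-$n$ equivalent to the sample quantiles, uniformly over a compact interval of levels, if and only if $n\tau/m^3\to0$. For Student data with $d>2$ degrees of freedom and a normal fit this reads $m^3(\log m)^{d/2}/n\to\infty$, although the relative entropy converges only logarithmically.

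**Keywords** Exponential series estimator · Maximum entropy · Misspecified tails · Quantile estimation

**Mathematics Subject Classification** 62G07 · 62G20 · 41A10

## 1 Introduction

A rejected parametric model can be repaired instead of discarded. Marsh (2019) maps the data to the unit interval by the fitted distribution function, applies the exponential series estimator of Crain (1974) and Barron and Sheu (1991), and maps the resulting quantiles back. He states that these quantiles are consistent, without a rate. Parametric starts have a similar role in Hjort and Glad (1995).

The rates of Barron and Sheu (1991), and their extensions in Wu (2010) and Marsh (2019), rest on the logarithm of the transformed density being smooth up to the boundary. The true and fitted tails must then agree up to a bounded factor. This fails in both of Marsh's quantile experiments, which fit a normal to Student data and an exponential to gamma data.

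Other results do not fill the gap. Borwein and Lewis (1991) give convergence for exact moments under finite entropy alone, but no rate at that generality. The Chebyshev–Markov–Stieltjes inequalities (Szegő 1975, §3.41) give an error of order $1/m$ for the distribution function, which would call for $m\gg\sqrt n$. The root-$n$ results of Stone (1990) and Nickl (2007) concern other likelihood estimators, and densities bounded away from zero and infinity.

This paper finds the leading term of the error when the tails are wrong. First, the relative entropy is governed by the tails and may be only logarithmically small. Second, the error in the body is much smaller, and is a wave of frequency $m$ whose amplitude depends on the tails through two numbers. Third, this wave yields a necessary and sufficient condition for the quantiles to be as accurate as sample quantiles. The preliminary estimator need only be consistent.

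For linear Legendre expansions it is classical that an endpoint singularity pollutes the interior; see Szegő (1975, Chap. 9), Wahlbin (1985) and Babuška and Hakula (2019). Here the problem stays nonlinear near the endpoints, and there is no formula for the coefficients. We obtain the amplitude instead from a multiplier identity of the kind introduced by Pohozaev (1965) for elliptic equations.

Section 2 treats the density estimator and Section 3 the quantiles. Section 4 concludes, and the proofs are collected in an appendix.

## 2 Density estimation from a model with misspecified tails

### 2.1 Theoretical results

Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with distribution $G$, density $g$ and empirical distribution $G_n$. A model $F(y;\beta)$ with density $f(y;\beta)$ is fitted by an estimator $\hat\beta_n$. Put $\hat X_i=F(Y_i;\hat\beta_n)$. Let $\hat p$ be the maximum likelihood density on $[0,1]$ among those whose logarithm is a polynomial of degree at most $m$. It exists almost surely when $m<2n$, and satisfies

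$$\int_0^1x^k\hat p(x)\,dx=\frac1n\sum_{i=1}^n\hat X_i^k,\qquad k=0,\dots,m.\tag{1}$$

The estimator of $g$ is $\hat g(y)=f(y;\hat\beta_n)\,\hat p(F(y;\hat\beta_n))$, with distribution function $\hat G$.

Tails are most easily compared on the logit scale. Let $h_\beta$ be the density of $T_\beta=\log[F(Y;\beta)/\{1-F(Y;\beta)\}]$, and let $\psi_\beta=-(\log h_\beta)'$.

**Assumption 1** We have $\hat\beta_n\to_p\beta_*$, and the following hold uniformly over a compact neighbourhood of $\beta_*$.

(i) $g(y)$ and $f(y;\beta)$ are positive and jointly continuous for $y$ in a fixed open interval, and vanish elsewhere.

(ii) $\psi_\beta$ is infinitely differentiable, and it and each of its derivatives are bounded.

(iii) There are constants $C,\delta>0$ and continuous functions $a_\pm(\beta)$, each either identically zero or strictly positive, such that for $t\ge1$,
$$|\psi_\beta(\pm t)\mp a_\pm(\beta)|\le Ct^{-\delta},\qquad \Pr[\pm T_\beta>t]\le Ct\,h_\beta(\pm t).$$

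(iv) With $a_\pm=a_\pm(\beta_*)$, we have $m\to\infty$ and $m=O(n^\lambda)$ for some $\lambda<1/\{2\max(1,a_-,a_+)\}$.

Roughly, each true tail probability is the fitted one raised to the power $a_\pm$. A correct tail has index one, and a much heavier tail has index zero. Define

$$\tau_-=\Pr[F(Y;\beta)<m^{-2}],\qquad\tau_+=\Pr[F(Y;\beta)>1-m^{-2}],\qquad\tau=\tau_-+\tau_+.\tag{2}$$

These, and expectations involving $T_\beta$, are computed for fixed $\beta$ and then evaluated at $\hat\beta_n$.

Let $\Phi(r)=r-1+e^{-r}$. Set $\kappa(0)=1$ and, for $a>0$,

$$\kappa(a)=a\inf_P\int_0^\infty\Phi\big(2(a-1)\log z-P(z)\big)\,d\{(z/2)^{2a}\}.\tag{3}$$

The infimum is over real even functions of at most polynomial growth whose Fourier transform is supported in $[-1,1]$. Appendix A shows that $0<\kappa(a)<\infty$ for $a\ne1$, while $\kappa(1)=0$. The first Theorem describes the relative entropy $D=\int g\log(g/\hat g)$.

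**Theorem 1** *Suppose that Assumption 1 holds.*

*(i) If $a_-,a_+>0$, then*
$$D=\frac{\kappa(a_-)}{a_-}\tau_-+\frac{\kappa(a_+)}{a_+}\tau_++o_p\Big(\tau+\frac{m\log^5n}{n}\Big).$$

*(ii) If either index is zero then, with both sides possibly infinite,*
$$D=(1+o_p(1))\,E\big(|T_\beta|-2\log m\big)_++O_p\Big(\tau\log\log m+\frac{m\log^4n}{n}\Big).$$

The main result describes the error away from the tails. For $y$ in the support write

$$x=F(y;\hat\beta_n)=\sin^2(\theta/2),\quad 0<\theta<\pi,\qquad v=\sqrt{x(1-x)}\,\frac{g(y)}{f(y;\hat\beta_n)},$$

and define the amplitude $A(y)\ge0$ by

$$A(y)^2=\frac{2v}{\pi m^3}\left\{\frac{\kappa(a_-)\tau_-}{x}+\frac{\kappa(a_+)\tau_+}{1-x}\right\}.\tag{4}$$

**Theorem 2** *Suppose that Assumption 1 holds, and fix a compact subinterval of the open support. There are random phases $\gamma_n(\theta)$, with derivatives bounded uniformly in $n$ on compact subsets of $(0,\pi)$, such that uniformly for $y$ in that subinterval,*

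$$\log\frac{g(y)}{\hat g(y)}=\frac{mA(y)}{v}\cos\{m\theta+\gamma_n(\theta)\}+o_p\left(\sqrt{\frac\tau m}+\sqrt{\frac{m\log^5n}{n}}\right),\tag{5}$$

$$G_n(y)-\hat G(y)=A(y)\sin\{m\theta+\gamma_n(\theta)\}+o_p\left(\sqrt{\frac{\tau}{m^3}}+\frac1{\sqrt n}\right).\tag{6}$$

The phase is given, up to two signs, in (25). In particular, $\hat g$ converges locally uniformly for all values of the indices. By contrast, the ordinary Legendre series of $x^{a-1}$ diverges in the interior when $0<a<1/4$ (Szegő 1975, §9.3).

### 2.2 Application to normal and exponential fits

First let $Y$ be Student with $d>2$ degrees of freedom, and fit a normal law whose estimated variance tends to $\sigma^2$. The expansion of Mills' ratio shows that the logit $t(y)$ has $t'(y)\asymp1+|y|$, and that the $j$th derivative of $t'$ is $O(|y|^{1-j})$. Since $h_\beta=g/t'$, Assumption 1 holds with $a_\pm=0$, $\delta=1$ and any $\lambda<1/2$. Moreover

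$$\tau_\pm\sim\Pr\big[Y>2\sigma\sqrt{\log m}\,\big]\asymp(\log m)^{-d/2},\qquad D\sim\frac{4\tau\log m}{d-2}.\tag{7}$$

For $d=4$ and the quasi maximum likelihood fit, $\sigma^2=2$ and $D\sim3/(16\log m)$. The bound $O_p(m/n+m^{-2r})$ of Marsh (2019, Theorem 1) therefore does not hold in this example.

Next let $Y$ be gamma with shape $k$ and unit scale, and fit an exponential law with mean $\beta$. Then $y=\beta\log(1+e^t)$, and differentiation verifies (ii) and (iii) with $a_-(\beta)=k$ and $a_+(\beta)=\beta$. The sample mean is root-$n$ consistent for $\beta_*=k$, so both indices equal $k$, and

$$\tau_-\asymp m^{-2k},\qquad\tau_+\asymp m^{-2k}(\log m)^{k-1}.\tag{8}$$

## 3 Root-$n$ estimation of quantiles

### 3.1 Main results

Let $Q$, $Q_n$ and $\hat Q$ be the quantile functions of $G$, $G_n$ and $\hat G$. Then $\hat Q$ is the estimator proposed by Marsh (2019). Fix a compact interval $J\subset(0,1)$ of positive length. The next result adds one term to the representation of Bahadur (1966).

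**Corollary 1** *Under Assumption 1, uniformly in $\alpha\in J$ and with $y=Q(\alpha)$,*

$$g(y)\{\hat Q(\alpha)-Q(\alpha)\}=\alpha-G_n(y)+A(y)\sin\{m\theta+\gamma_n(\theta)\}+o_p\left(\sqrt{\frac{\tau}{m^3}}+\frac1{\sqrt n}\right).$$

**Corollary 2** *Suppose that Assumption 1 holds and $\min(a_-,a_+)\ne1$. Then:*

*(i) $\sqrt n\,\sup_J|\hat Q-Q_n|\to_p0$ if and only if $n\tau/m^3\to_p0$;*

*(ii) $\sqrt n\,\sup_J|\hat Q-Q|=O_p(1)$ if and only if $n\tau/m^3=O_p(1)$.*

*The "if" statements also hold when $\min(a_-,a_+)=1$.*

Since $\tau\to_p0$, the choice $m\asymp n^{1/3}$ gives equivalence to the sample quantiles whenever Assumption 1(i)–(iii) holds with $a_\pm<3/2$. That choice is excluded by the customary condition $m^3/n\to0$.

### 3.2 Quantiles from a normal or exponential fit

For the Student example, within the range of Assumption 1(iv), (7) shows that equivalence holds exactly when
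$$m^3(\log m)^{d/2}/n\to\infty.$$
The exponent $1/3$ thus cannot be lowered. With $m\asymp n^{1/5}$, the usual order for a twice differentiable density, $\sup_J|\hat Q-Q|$ has exact order $n^{-3/10}(\log n)^{-d/4}$.

For the gamma example with $k=1.2$, where any $\lambda<5/12$ is allowed, (8) gives the condition $m^{5.4}(\log m)^{-0.2}/n\to\infty$.

Marsh observed in simulations that estimating the parameters can give better quantiles than imposing them. Formula (4) supplies an asymptotic counterpart. For $d=4$ we have $\Pr[Y>y]\sim3y^{-4}$ and $g(0)=3/8$. For a normal fit with limiting mean zero, the amplitude near the median therefore satisfies

$$A(0)^2\sim\frac9{32}\sqrt{\frac2\pi}\;\frac{1}{\sigma^3m^3\log^2m}.$$

Estimating the variance, instead of imposing $\sigma^2=1$, divides this by $2^{3/2}$.

## 4 Conclusions

Under Assumption 1, the leading effect of wrong tails on the body of the series estimator is a single oscillation, with amplitude (4). It determines how many terms are needed for root-$n$ quantile estimation. The answer cannot be read from the global error, which may be logarithmic while the quantiles are as accurate as sample quantiles.

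Three limitations remain. Larger values of $m$ than Assumption 1(iv) allows are not treated. When the smaller index equals one, the remainder in Theorem 2 may exceed the leading term. Finally, necessity in Corollary 2 concerns an interval of levels, since a single level may lie near a node of the oscillation.

## Appendix A: Proofs

By Bernstein's inequality and a union bound, with probability tending to one every interval $I$ satisfies

$$|G_n(I)-G(I)|\le C\left\{\sqrt{G(I)\log n/n}+\log n/n\right\}.\tag{9}$$

This property is invariant under monotone transformations. It therefore suffices to prove Theorems 1 and 2 deterministically, along any sequence of samples satisfying (9) and any sequence $\beta=\beta_n\to\beta_*$. Constants $c,C$, and those implicit in $\lesssim$, do not depend on $n$. The exponent $K$ is fixed but may be taken arbitrarily large.

### Preliminaries

Let $u$ be the density of $F(Y;\beta)$. Functions of $x$ are also regarded as functions of the logit $t$, and as even $2\pi$-periodic functions of $\theta$. Thus $u\,dx=h\,dt=v\,d\theta$, and polynomials in $x$ are cosine polynomials. A dot denotes $\partial_t=\frac12\sin\theta\,\partial_\theta$.

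Write $p=\hat p$, let $U_n$ be the empirical measure of the $\hat X_i$, and set
$$\nu=U_n-u\,dx,\qquad\mu=U_n-p\,dx=(u-p)\,dx+\nu.$$
By (1), $\mu$ annihilates polynomials of degree at most $m$. Put
$$z=m\min(\theta,\pi-\theta),\qquad h_\pm=h(\pm2\log m),\qquad N=m\log^4n/n.$$
Assumption 1 gives $mN\to0$ and

$$m^{-C}\le h_\pm\lesssim\tau_\pm\lesssim h_\pm\log m,\qquad\tau\lesssim(\log m)^{-c}.\tag{10}$$

At an end with positive index, $\tau_\pm\asymp h_\pm\le m^{-c}$. At an end with index zero, $h_\pm=o(\tau_\pm)$ and $\tau_\pm=m^{-o(1)}$.

Call a weight $w>0$ on $[0,\pi]$ *moderate* if $w(\theta)\lesssim(1+m|\theta-\theta'|)^Cw(\theta')$. The next inequality is of a standard type (see Mastroianni and Totik 2000).

**Lemma 1** *Let $w$ be moderate and let $q$ have degree at most $2m$. Let $q^*(\theta)$ be the maximum of $|q|+|\partial_\theta q|/m$ within distance $\pi/m$ of $\theta$. For a sufficiently small constant $c_0\in(0,1)$,*
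$$m^{-1}\sup q^*w+\int_0^\pi q^*w\,d\theta\lesssim\int_{z\ge c_0}|q|w\,d\theta.$$

*Proof* Convolution with a Schwartz kernel of scale $1/m$ reproduces $q$, so
$$q^*(\theta)\lesssim m\int_0^\pi(1+m|\theta-\theta'|)^{-K}|q(\theta')|\,d\theta'.$$
This gives the claim with $c_0=0$. The region $z<c_0$ contributes at most $2c_0m^{-1}\sup q^*w$ to the right side, and can be absorbed. $\square$

Only finitely many weights are used below, and we fix one $c_0$ for all of them. Write $\Theta=\{z\ge c_0\}$, and call the two remaining intervals the *end cells*.

Let $W=v$ where $z\ge1$, continued as a constant near each end, where $W\asymp mh_\pm$. Since $|\partial_\theta\log v|\lesssim1/\sin\theta$, the weight $W$ is moderate. Put $\xi^2=m\log^2n/(nW)$. Assumption 1(iii) gives $W\ge m^{-(2\max a_\pm-1)_+-o(1)}$. It also gives $W\gtrsim\tau_\pm/\log m$ on the half of $[0,\pi]$ adjoining the end $\pm$. Hence

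$$\sup\xi\to0,\qquad\int\xi^2W\,d\theta\lesssim N,\qquad\xi^2\tau_\pm\log m\lesssim N\ \text{ on that half}.\tag{11}$$

Divide $[0,\pi]$ into $m$ equal pieces. By (10), each has $u$-mass $\lesssim W\log m/m$. By (9), its subintervals $I$ then have $|\nu(I)|\lesssim\xi W/m$. Integration by parts on each piece and Lemma 1 give, for $\deg q\le2m$,

$$\Big|\int q\,d\nu\Big|\lesssim\int|q|\,\xi W\,d\theta.\tag{12}$$

Next we approximate $\ell=\log u$. Let $V$ be a real even Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-\frac12,\frac12]$. Let $V_m$ denote convolution in $\theta$ with $mV(m\,\cdot)$. Set
$$s=V_m\ell,\qquad u_m=e^s,\qquad\epsilon=\ell-s.$$
Then $\deg s\le m/2$, and

$$\begin{gathered}|\epsilon|\lesssim\frac{1+\log^+(1/z)}{(1+z)^{K}},\qquad|\dot\epsilon|\lesssim(1+z)^{-K},\qquad|\dot s|\lesssim z,\\ |\dot\ell-V_m\dot\ell|\lesssim(\log m)^{-\delta/2}(1+z)^{-K}.\end{gathered}\tag{13}$$

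To see this, note that $\dot\ell=2x-1-\psi$, so $|\partial_\theta^j\ell|+|\partial_\theta^j\dot\ell|\lesssim\sin^{-j}\theta$ for $j\ge1$. For $z\ge1$, apply Taylor's formula over half the distance to the nearest end, using the vanishing moments and rapid decay of $V$. For $z\le1$, subtract the value of $\ell$ at $z=1$ before convolving. This shows that $s$ is within $O(1)$ of that value and that $|\partial_\theta s|\lesssim m$.

The same argument gives the last bound without its logarithmic factor. Assumption 1(iii) bounds the same quantity by $C(\log m)^{-\delta}$ where $z\le\sqrt m$. Combining these two estimates gives (13).

Finally, define
$$\rho=s-\log p=\tfrac12\sum_{|k|\le m}b_ke^{ik\theta},\qquad r=\log(u/p)=\rho+\epsilon,\qquad\mu_k=\int\cos k\theta\,d\mu,$$
$$Z_1=b_m\mu_{m+1},\qquad Z_2=b_m\mu_{m+2}+b_{m-1}\mu_{m+1}.$$
Because $\mu_k=0$ for $0\le k\le m$, the product formulae for sines and cosines give

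$$\int\rho\,d\mu=0,\qquad\int x\rho\,d\mu=-\frac{Z_1}4,\qquad\int x(1-x)\rho\,d\mu=-\frac{Z_2}{16},\tag{14}$$

$$\int\dot\rho\,d\mu=\frac{mZ_1}4,\qquad\int(1-2x)\dot\rho\,d\mu=\frac{mZ_2-b_{m-1}\mu_{m+1}}8.\tag{15}$$

The factor $m$ between (14) and (15) is the source of the gain in the interior.

### Energy bounds

Let $\mathcal E$ be the measure equal to $\Phi(\rho)W\,d\theta$ on $\Theta$ and to $(|\rho|u+p)\,dx$ on the end cells. Write $\mathcal E(\phi)=\int\phi\,d\mathcal E$. We use the moderate weights
$$\phi_+=x+m^{-2},\qquad\phi_-=1-x+m^{-2},\qquad\phi_0=x(1-x)+m^{-2}.$$
Put $\mathcal E_0=\mathcal E(\phi_0)$ and $\Omega=N+\tau m^{-2}\log m$. Let $\Lambda=1$ if both indices are positive, and $\Lambda=\log\log m$ otherwise.

**Lemma 2**

*(a) $\mathcal E(1)\lesssim\Lambda\tau+N\to0$.*

*(b) $|b_{m-j}|+|\mu_{m+j}|\lesssim(1+j)^C(\mathcal E_0+\Omega)^{1/2}$ for all $j\ge0$.*

*(c) $\mathcal E_0\lesssim|Z_2|+\Omega$ and $\mathcal E(\phi_\pm)\lesssim\mathcal E_0+\Omega+\tau_\pm\log m$.*

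*Proof* We repeatedly use the elementary inequalities
$$|w|\lesssim\Phi(w)^{1/2}+\Phi(w),\qquad\Phi(w+w')\lesssim\Phi(w)+w'^2\quad\text{for bounded }w'.$$
Define
$$\Gamma=u\{\Phi(r)-\Phi(\epsilon)\}=\rho u-u_m+p.$$
Then $\Gamma\le\rho(u-p)$, since $(1+\rho)e^{-\rho}\le1$. On $\Theta$ we have $\Gamma\,dx\ge\{c\Phi(\rho)-C\epsilon^2\}W\,d\theta$. On the end cells $\Gamma\ge|\rho|u+p-2M_\pm u-u_m$, where $M_\pm$ is the maximum of $(-\rho)_+$ on the cell. Also, everywhere,

$$|\Gamma|\,dx\lesssim d\mathcal E+(1+z)^{-K}W\,d\theta.\tag{16}$$

For $\phi\in\{1,\phi_+,\phi_-,\phi_0\}$, (11), (12) and Lemma 1 give

$$\Big|\int\phi\rho\,d\nu\Big|\lesssim\int_\Theta\phi|\rho|\xi W\,d\theta\lesssim\sqrt{N\mathcal E(\phi)}+o(\mathcal E(\phi)).\tag{17}$$

Integrating $\phi\Gamma\le\phi\rho(u-p)$ therefore yields

$$\mathcal E(\phi)\lesssim\Big|\int\phi\rho\,d\mu\Big|+\phi|_{x=0}\,\tau_-(1+M_-)+\phi|_{x=1}\,\tau_+(1+M_+)+N.\tag{18}$$

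(a) Let $L=1+\mathcal E(1)/h_-$. Lemma 1 with weight $W(1+m\theta)^{-K}$ gives $|\partial_\theta\rho|\lesssim mL$ on the lower cell. If $M_->0$, then $\rho\le1-M_-$ on a part of that cell of angular length $\gtrsim1/(mL)$, and so of $x$-length $\gtrsim(mL)^{-2}$. Since $u_m\asymp m^2h_-$ there,
$$\mathcal E(1)\gtrsim h_-e^{M_-}L^{-2}.$$
Thus $M_-\le C+3\log L$, and similarly at the upper end. Moreover
$$\tau_-\log L\le\sqrt{\tau_-\mathcal E(1)}+\tau_-\log(1+\tau_-/h_-).$$
Now (18) with $\phi=1$, together with (10) and (14), proves (a). It also follows that $M_\pm\lesssim\log m$.

(b) For a large integer $K$,
$$\int|\rho|\sin^K\theta\,d\theta\lesssim\int_\Theta|\rho|\phi_0W\,d\theta\lesssim\mathcal E_0^{1/2}.$$
This bounds all Fourier coefficients of $(1-e^{-2i\theta})^K\rho$, and hence all coefficients of $(1-\zeta^2)^K\sum_{j\ge0}b_{m-j}\zeta^j$. Dividing this power series by $(1-\zeta^2)^K$ gives the bound on $b_{m-j}$.

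Next, $\int\phi_0|u-p|\,dx\lesssim\mathcal E_0^{1/2}+\tau m^{-2}$. With (12), this bounds
$$\mu_{k+2}-2\mu_k+\mu_{k-2}=-4\int\sin^2\theta\cos k\theta\,d\mu$$
by $C(\mathcal E_0+\Omega)^{1/2}$ for $2\le k\le2m-2$. Summing twice gives the claim for $j\le m/2$. For larger $j$, use $|\mu_{m+j}|\le2$ and $\Omega\ge m^{-C}$.

(c) Insert (14), part (b) and $M_\pm\lesssim\log m$ into (18). $\square$

### Proof of Theorem 1

We have $D=\int\Phi(r)u\,dx=\int\Phi(\epsilon)u\,dx+\int\Gamma\,dx$. The last integral is $O(\Lambda\tau+N)$ by (16) and Lemma 2.

*Part (ii):* On an end cell with index zero, $\dot\ell=\pm1+o(1)$ and $s$ is constant up to $O(1)$. Hence
$$\Phi(\epsilon)=(1+o(1))(|t|-2\log m)_++O(1)$$
there. The rest of the interval contributes $O(\tau)$ both to $\int\Phi(\epsilon)u\,dx$ and to $E(|T_\beta|-2\log m)_+$.

*Part (i):* Here $D\lesssim\tau+N$, which suffices along subsequences with $\tau=O(N)$. We may therefore assume $N=o(\tau)$. Let $D_\pm$ be the integrals of $\Phi(r)u$ over the two halves of the interval. We prove the stronger statement

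$$a_\pm D_\pm=\kappa(a_\pm)\tau_\pm+o(\tau).\tag{19}$$

Rescale the lower end by $z=m\theta$, and write $a=a_-$. By Assumption 1(iii), the density of $u\,dx/\tau_-$ converges to that of $d\varpi=d\{(z/2)^{2a}\}$. It is bounded by $Cz^{a-1}$ for $z\le1$, and by a power of $z$ for $z\ge1$. Also
$$\epsilon(z/m)\to\epsilon^*(z)=2(a-1)\{\log|z|-(V*\log|\cdot|)(z)\}.$$
Since $V*\log|\cdot|$ is admissible in (3),
$$\kappa(a)/a=\inf_P\int\Phi(\epsilon^*+P)\,d\varpi.$$
Taking $P=0$ shows that this is finite.

For the lower bound, consider a subsequence on which $D_-/\tau_-$ is bounded. Lemma 1 with weight $W(1+m\theta)^{-K}$ bounds $\rho(z/m)$ and its derivative by $C(1+|z|)^C$. A further subsequence converges locally uniformly to an admissible $P$. Fatou's lemma gives $\liminf D_-/\tau_-\ge\kappa(a)/a$. The upper end is identical.

The same compactness argument on the line shows that the infimum is attained. It is positive for $a\ne1$, because $\epsilon^*$ is then unbounded at zero.

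For the upper bound, we first check that Schwartz functions suffice in the infimum. Take an admissible Schwartz function $\chi$ with $0\le\chi\le1=\chi(0)$. Replace $P$ by $P((1-w)z)\chi(wz)$, which is admissible, and let $w\downarrow0$. Convergence is uniform on $z\le1$. On $z>1$ the integrand is at most $C\epsilon^{*2}+C\Phi(P((1-w)z))$, and the integrals of these majorants converge by scaling. The generalized dominated convergence theorem applies.

Choose nearly optimal Schwartz functions $P_\pm$. Let $\rho^\circ$ be the $2\pi$-periodization of $P_-(m\theta)+P_+(m(\theta-\pi))$, a cosine polynomial of degree at most $m$. Since $\log p$ maximizes $\int q\,dU_n-\int e^q\,dx$ over such polynomials,
$$D\le\int\Phi(\epsilon+\rho^\circ)u\,dx+\int(\rho^\circ-\rho)\,d\nu.$$
The last term is $o(\tau)$ by (12) and (17). By dominated convergence on each half, the first is within an arbitrarily small multiple of $\tau$ of $\sum_\pm\kappa(a_\pm)\tau_\pm/a_\pm$. With the two lower bounds, this proves (19). $\square$

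### The multiplier identity

Put $\eta^2=\tau/m+N$, so that $m\eta^2\to0$. Define
$$E_+=\int x\dot\rho\,d\mu,\qquad E_-=-\int(1-x)\dot\rho\,d\mu.$$

**Lemma 3** *We have $\mathcal E_0\lesssim\eta^2$. If $mN=o(\tau)$, then $E_\pm=\kappa(a_\pm)\tau_\pm+o(\tau)$.*

*Proof* Let $\phi$ be $x$ or $1-x$, and put $\omega=\phi\psi-\dot\phi$. Differentiation gives
$$u\,\partial_t(\Gamma/u)=\dot\rho(u-p)+\dot\epsilon(u_m-p).$$
Multiply by $\phi$ and integrate by parts in $t$. The boundary terms $\phi\,x(1-x)\Gamma$ vanish, so

$$\int\phi\dot\rho\,d\mu=\int\omega\Gamma\,dx+\int\phi\dot\epsilon(u-u_m)\,dx-\int\phi\dot\epsilon(u-p)\,dx+\int\phi\dot\rho\,d\nu.\tag{20}$$

*The fourth term.* By (12), Lemma 1 and the Cauchy–Schwarz inequality, it is at most
$$Cm\int_\Theta|\rho|\phi_0^{1/2}\xi W\,d\theta\lesssim m\,\mathcal E_0^{1/2}\{N+\mathcal E(\xi^2)\}^{1/2}$$
in absolute value. By (11) and Lemma 2(c), $\mathcal E(\xi^2)\lesssim N+o(\mathcal E_0+\Omega)$.

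*The third term.* Write $\dot\epsilon=(\dot\ell-V_m\dot\ell)+q$. Here $q$ has degree at most $m/2+1$ and $|q|\lesssim(1+z)^{-K}$. By (1) and (12),
$$\int\phi q(u-p)\,dx=-\int\phi q\,d\nu=O(\sqrt{\tau N}).$$
By (13), the other part is $\lesssim(\log m)^{-\delta/2}\{\tau+\mathcal E(1)\}$. Both parts are $o(m\eta^2)$.

*The first two terms, when both indices are positive.* Since $\dot\epsilon(u-u_m)=u\,\partial_t\Phi(\epsilon)$, another integration by parts shows that their sum is $\int\omega\Phi(r)u\,dx$. The region $x(1-x)\ge m^{-1/2}$ contributes $O(\sqrt m\,\mathcal E_0)+o(\tau)$ both to this integral and to $D$.

Off that region, $\omega$ is within $o(1)$ of a constant at each end. For $\phi=x$ the constants are $0$ at the lower end and $a_+$ at the upper end. For $\phi=1-x$ they are $-a_-$ and $0$. The sum is thus
$$\pm a_\pm D_\pm+O(\sqrt m\,\mathcal E_0)+o(\tau+N).$$

*The first two terms, when some index is zero.* Now $\tau=m^{-o(1)}$ and $h_++h_-=o(\tau)$. We bound $\int\omega\Gamma\,dx$ using (16), on three kinds of region.

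- The region $x(1-x)\ge m^{-1/2}$ contributes $O(\sqrt m\,\mathcal E_0)+o(\tau)$.
- A half with positive index contributes $O(\mathcal E_0+\Omega)+o(\tau)$, by Lemma 2(c).
- On what remains, $|\omega|\lesssim(\log m)^{-\delta}$, so Lemma 2(a) gives $o(\tau+N)$.

Up to $o(\tau)$, the second term of (20) is the integral of $\phi\dot\epsilon u$ over the end cells with index zero. On such a cell $\dot\epsilon=\pm1+o(1)+O(z)$. Its mass is $\tau_\pm+O(h_\pm)$, and the integral of $zu$ over it is $O(h_\pm)$. The second term is therefore $\pm\kappa(a_\pm)\tau_\pm+o(\tau)$, since an end with positive index has $\tau_\pm=o(\tau)$.

*Conclusion.* Let $E_\pm^\circ$ denote $a_\pm D_\pm$ in the first case and $\kappa(a_\pm)\tau_\pm$ in the second. Then $E_\pm^\circ\lesssim\tau+N$, and we have shown

$$E_\pm=E_\pm^\circ+O\big(m\sqrt{\mathcal E_0N}\big)+o(m\mathcal E_0+m\eta^2).\tag{21}$$

By (15) and Lemma 2(b, c),
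$$m\mathcal E_0\lesssim|E_++E_-|+\mathcal E_0+m\Omega.$$
Inserting (21) and absorbing the terms in $\mathcal E_0$ gives $\mathcal E_0\lesssim\eta^2$. The second assertion follows from (19) and (21). $\square$

### Proof of Theorem 2

*Step 1: the error is locally a single wave.* Extend $\mu$ and $\nu$ evenly to the circle, and let $\Pi$ be the Fourier partial sum of order $m$. Take a smooth even $\chi\ge0$ vanishing near $0$ and $\pi$. Since $\mu=v\{r-\Phi(r)\}\,d\theta+\nu$,
$$\chi\rho=(I-\Pi)(\chi\rho)+\Pi(\chi\mu/v)+\Pi\{\chi\Phi(r)-\chi\epsilon\}-\Pi(\chi\nu/v).$$

The Fourier coefficients of $\chi$ and $\chi/v$ decay faster than any power. The spectrum of $\rho$ lies in $[-m,m]$, and that of $\mu$ lies outside it. By Lemmas 2(b) and 3, the first two terms therefore have coefficients $O\{\eta(1+||k|-m|)^{-K}\}$. Their sum is $\eta\operatorname{Re}(e^{im\theta}\Xi_n)$, where $\Xi_n$ and each of its derivatives are bounded uniformly in $n$.

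On the support of $\chi$, intervals $I$ of length at most $\pi/m$ have $|\nu(I)|\lesssim\sqrt{\log n/(mn)}$. On the $j$th such piece from its centre, the Dirichlet kernel has size and variation $O(m/(1+j))$. So the last term is uniformly $O(\sqrt N)$. With (13),

$$\chi\rho=\eta\operatorname{Re}(e^{im\theta}\Xi_n)+\Pi\{\chi\Phi(r)\}+O(\sqrt N)+o(\eta).\tag{22}$$

We use (22) three times, each time for every $\chi$.

First, $\|\chi\Phi(r)\|_1\lesssim\eta^2$ by Lemma 3. Hence $\|\chi\rho\|_\infty\lesssim\eta+m\eta^2\to0$.

Second, $\Pi$ is bounded on $L^4$ uniformly in $m$, by M. Riesz's theorem. Thus $\|\chi\rho\|_4\le C\eta+o(1)\|\chi\rho\|_4$, and so $\|\chi\rho\|_4\lesssim\eta$.

Third, it follows that
$$\|\Pi\{\chi\Phi(r)\}\|_\infty\lesssim\sqrt m\,\|\chi\Phi(r)\|_2\lesssim\sqrt m\,\eta^2=o(\eta).$$
Therefore, uniformly on the set where $\chi=1$,

$$r=\eta\operatorname{Re}(e^{im\theta}\Xi_n)+O(\sqrt N)+o(\eta).\tag{23}$$

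*Step 2: the distribution function.* As a function of $\theta$, $\Delta=G_n-\hat G$ is the odd periodic primitive of $\mu$. So $V_m\Delta=0$, and
$$\Delta(\theta)=\int_{\mathbb R}k(m(\theta-\theta'))\,d\mu(\theta'),\qquad k(w)=1(w\ge0)-\int_{-\infty}^wV.$$
The kernel $k$ decays rapidly, and $\int k(w)e^{-iw}\,dw=1/i$. Points $\theta'$ beyond a fixed distance from $\theta$ contribute $O(m^{-K})$. The nearby part of $\nu$ contributes $O(\sqrt{\log n/(mn)})$. Hence (23) gives, locally uniformly inside $\{\chi=1\}$,

$$m\Delta=\eta v\operatorname{Im}(e^{im\theta}\Xi_n)+O(\sqrt N)+o(\eta).\tag{24}$$

Along a subsequence with $\tau=O(mN)$, we have $\eta\lesssim\sqrt N$, and $m\ge n^c$ by (10). The left sides and leading terms of (5) and (6) are then absorbed by the stated remainders. It remains to treat subsequences with $mN=o(\tau)$, on which $\eta^2\sim\tau/m$.

*Step 3: the shape of the wave.* By Lemmas 2(b) and 3, we may pass to a subsequence on which the coefficientwise limits
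$$H_1(\zeta)=\lim\frac1\eta\sum_{j\ge0}b_{m-j}\zeta^j,\qquad H_2(\zeta)=\lim\frac2{\pi\eta}\sum_{j\ge1}\mu_{m+j}\zeta^j$$
exist. Their coefficients are real and grow at most polynomially. As distributions on the circle,
$$2e^{-im\theta}\rho/\eta\to H_1(e^{-i\theta}),\qquad2e^{-im\theta}\mu/\eta\to H_2(e^{i\theta}).$$

Let $v_*$ be $v$ at $\beta_*$. By (23), $\Xi_n\to H_1(e^{-i\theta})$ locally uniformly inside $\{\chi=1\}$. Now
$$\mu-v\rho\,d\theta=v\{\epsilon-\Phi(r)\}\,d\theta+\nu.$$
Testing this against $e^{-im\theta}$ times a smooth function supported away from $0$ and $\pi$ gives $O(\eta^2+\sqrt N)+o(\eta)=o(\eta)$. Thus
$$H_2(e^{i\theta})=v_*(\theta)H_1(e^{-i\theta})\qquad\text{for }\theta\ne0,\pi.$$
Lemma 3 and (23) also give $\int\sin^2\theta\;v_*|H_1(e^{-i\theta})|^2\,d\theta<\infty$.

Let $S$ be the Szegő function of $v_*$, that is, the outer function in the unit disc with $|S(e^{i\theta})|^2=v_*(\theta)$ and $S(0)>0$. It has real coefficients and is smooth up to the circle away from $\pm1$. Since $|\log v_*|\lesssim1+|\log|\sin\theta||$, we also have $|S|^{\pm1}\lesssim|1-\zeta^2|^{-C}$. Define
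$$R(\zeta)=H_2(\zeta)/S(\zeta)\quad(|\zeta|<1),\qquad R(\zeta)=S(1/\zeta)H_1(1/\zeta)\quad(|\zeta|>1).$$

The two distributional boundary values agree away from $\pm1$. Analytic functions of polynomial growth with equal boundary values on an arc continue one another (Hörmander 1990, §3.1). So $R$ is analytic on the sphere except at $\pm1$.

Near those points $|R|\lesssim\big||\zeta|-1\big|^{-C}$. Averaging the subharmonic function $\log|R|$ over the disc of radius $|\zeta\mp1|/2$ about $\zeta$ gives $|R|\lesssim|\zeta\mp1|^{-C}$. The singularities are therefore at most poles. They have order at most one, since $\int\sin^2\theta\,|R|^2\,d\theta<\infty$. As $R(0)=0$, there are real $c_\pm$ with
$$R(\zeta)=\frac{c_-\zeta}{1-\zeta}+\frac{c_+\zeta}{1+\zeta},\qquad R(e^{i\theta})=\frac{e^{i\theta/2}}2\left(\frac{c_+}{\sqrt{1-x}}+\frac{ic_-}{\sqrt x}\right).$$

*Step 4: the amplitude.* In the disc $S$ cancels from the product of $H_1$ and $H_2$, leaving
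$$H_1(\zeta)H_2(\zeta)=R(\zeta)R(1/\zeta)=(c_+^2-c_-^2)\zeta-2(c_+^2+c_-^2)\zeta^2+\cdots.$$
By definition, these two coefficients are the limits of $2Z_1/(\pi\eta^2)$ and $2Z_2/(\pi\eta^2)$. By (15),
$$mZ_1=4(E_+-E_-),\qquad mZ_2=-8(E_++E_-)+o(\tau).$$
Lemma 3 now yields
$$\eta^2c_\pm^2=\frac{8\kappa(a_\pm)\tau_\pm}{\pi m}+o(\eta^2).$$

Since $v\,\Xi_n\to RS$, we obtain $\eta v\,\Xi_n=mAe^{i\gamma_n}+o(\eta)$ locally uniformly. Here $A$ is given by (4) and, for some choice of the two signs,

$$\gamma_n(\theta)=\frac\theta2+\arg S(e^{i\theta})+\arg\left(\pm\sqrt{\frac{\kappa(a_+)\tau_+}{1-x}}\pm i\sqrt{\frac{\kappa(a_-)\tau_-}{x}}\right).\tag{25}$$

We take continuous branches and set $\arg0=0$. These phases have uniformly bounded derivatives on compact subsets of $(0,\pi)$.

Substitution in (23) and (24) proves (5) and (6) along the subsequence. For each $n$, choose the signs minimizing the sum of the two normalized remainders. Every subsequence has a further subsequence on which that minimum tends to zero, so it tends to zero. $\square$

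### Proof of Corollaries 1 and 2

Since $\hat G(\hat Q)=\alpha$,
$$G(\hat Q)-\alpha=(G_n-\hat G)(\hat Q)-(G_n-G)(\hat Q).$$
By (6), $\hat Q$ is uniformly consistent on $J$, and then
$$\sup_J|\hat Q-Q|=O_p\big(n^{-1/2}+\sqrt{\tau/m^3}\big)=o_p(1/m).$$
Replacing $\hat Q$ by $Q$ in the oscillating term therefore costs $o_p(\sqrt{\tau/m^3})$. The same replacement in $G_n-G$ costs $o_p(n^{-1/2})$, by equicontinuity of the empirical process. Continuity and positivity of $g$ give Corollary 1.

The same argument for $Q_n$ gives $g(Q)(Q_n-Q)=\alpha-G_n(Q)+o_p(n^{-1/2})$ uniformly on $J$. The "if" statements of Corollary 2 follow.

Now let $\min(a_-,a_+)\ne1$. An end with index one, if there is one, has $\tau_\pm=o_p(\tau)$. Hence $A^2\asymp\tau/m^3$ on $Q(J)$ with probability tending to one. The sine attains $\pm1$ there, because $m\to\infty$ and $\gamma_n$ has bounded derivative. So $\sup_J|\hat Q-Q_n|$ lies between two positive constant multiples of $\sqrt{\tau/m^3}$, up to $o_p(n^{-1/2})$. Since $\sup_J|Q_n-Q|=O_p(n^{-1/2})$, both converses follow. $\square$
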